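# Twenty (or so) Stored Questions: Repertoires for Length-Bounded Prefix Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix code is a strategy for Twenty Questions, and bounds $l_{\min},l_{\max}$ on codeword length are bounds on the duration of the game. We ask how many $D$-ary questions about $n$ objects must be stored so that an exactly optimal length-bounded strategy is available for every positive probability vector. Without length bounds, the answer is known to be exponential in $n$. For fixed $D$ and large $n$ with $n\equiv1\pmod{D-1}$ and $D^{l_{\min}+1}\le n\le D^{l_{\max}-1}$, we show that the logarithm of the answer is $\Theta(\log n+K\log(2N/K))$, where $K=\min(n,D^{l_{\max}}/n)$ and $N=\min(n,D^{l_{\max}-l_{\min}})$. Two cases admit sharper results. For codes of fringe at most $d$, with zero probabilities allowed, the natural logarithm of the answer is asymptotic to $D^d\max_{u\in\{1,\dots,D-1\}}u\ln(D/u)$ whenever $\log n\ll D^d\ll n$. For binary codes with $l_{\max}-l_{\min}$ fixed and positive probabilities, an explicit set of $n^{1+o(1)}$ questions suffices, and the exponent $1$ is best possible for $n$ in the range above.

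## I. Introduction

Baer [3] introduces length-bounded prefix coding by way of an electronic toy that asks between 20 and 25 questions, each with four possible answers. His algorithm finds the best codeword lengths for such a game. To achieve those lengths, however, the questioner must be able to divide the remaining objects as a code tree requires, and a toy can ask only the questions that it stores. How many must it store in order to play optimally, whatever the probabilities turn out to be?

Consider four objects and yes/no questions. If every game must last exactly two rounds, two stored questions suffice. If a game may last from one to three rounds, the optimal lengths can be $(2,2,2,2)$ or any rearrangement of $(1,2,3,3)$. Five questions are then necessary and sufficient: one that singles out each object, and one that divides the objects into pairs.

In general, a *question* is a map from $\mathcal X=\{1,\dots,n\}$ to $\{0,\dots,D-1\}$, and a *repertoire* is a set of questions. A repertoire *realizes* a length vector $\boldsymbol l$ if some code tree with these lengths branches, at each internal vertex, according to a question of the repertoire. Abbreviating $a=l_{\min}\ge0$ and $b=l_{\max}$, the problem is as follows:

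$$
\begin{array}{ll}
\text{Given} & n,\ D,\ a,\ b\\
\text{Minimize} & \text{the size of a repertoire }\mathcal Q\\
\text{subject to} & \text{for all positive }\boldsymbol p\text{ and convex, strictly increasing }\varphi,\\
& \mathcal Q\text{ realizes a minimizer of }\sum_i p_i\varphi(l_i-a)\\
& \text{among prefix codes with all }l_i\in[a,b].
\end{array}
$$

Call the minimum $q(n,a,b)$. As in [3], we take $n\equiv1\pmod{D-1}$ for this problem, which is no restriction for binary codes. The minimum is then unchanged if only expected length is considered. We usually assume that each bound leaves one round of room:

$$D^{a+1}\le n\le D^{b-1}.\tag{1}$$

Define

$$K=\min(n,\,D^b/n),\qquad N=\min(n,\,D^{b-a}).$$

Our main result is that, for fixed $D$ and large $n$ satisfying (1),

$$\log q(n,a,b)=\Theta\!\left(\log n+K\log\frac{2N}{K}\right).\tag{2}$$

The two bounds thus play very different roles. With no minimum length and $b=\lceil\log_Dn\rceil+k$ for fixed $k\ge1$, the smallest repertoire has size $n^{\Theta(D^k)}$. Imposing a minimum length within a constant of $\log_Dn$ lowers the exponent to one bounded in terms of $D$ alone. Once $D^b\ge n^2$, the size is exponential in $n$ for every minimum length allowed by (1).

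We also consider a limit $d$ on *fringe*, the difference between the longest and shortest lengths. Let $q^*(n,d)$ be the least size of a repertoire that realizes, for every probability vector, a code of minimum expected length among codes of fringe at most $d$. Here $n$ is arbitrary, zero probabilities are allowed, and only possible objects are coded. For $\log n\ll D^d\ll n$ we show that

$$q^*(n,d)=\beta_D^{(1+o(1))D^d},\qquad \beta_D=\max_{u\in\{1,\dots,D-1\}}(D/u)^u .$$

Finally, for binary codes with $b-a$ fixed, we construct a repertoire of size $n2^{O(\sqrt{\log n})}$, while (1) forces size $\Omega(n)$.

Section II reviews related work, and Section III restates the problem in terms of Kraft sums. Sections IV and V prove the lower and upper bounds in (2). Section VI treats limited fringe, Section VII gives the nearly linear construction, and Section VIII lists what remains open. Implied constants depend only on $D$, except in Section VII, where they may also depend on $d$.

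## II. Prior Work

Three lines of work bear on the problem.

The first concerns computing optimal lengths. The Package-Merge algorithm of Larmore and Hirschberg [10] handles a maximum length. Baer [3] extends it to a minimum length, nonbinary alphabets with convex penalties, and limited fringe. For binary length-limited codes of minimum expected length, Chi and Lian [4] obtain $O(n\log(b+1))$ time on sorted input. All of these allow arbitrary questions.

The second, and closest, concerns repertoires without length bounds. Dagan, Filmus, Gabizon, and Moran [6] show that $1.25^{n+o(n)}$ binary questions suffice to match Huffman coding, and that this is tight for infinitely many $n$. They also show that polynomially many suffice to come within any fixed positive amount of the optimum. Filmus and Mehalel [7] characterize the binary exponential rate for all $n$ and give a $D$-ary analogue of the constant $1.25$. The hard distributions in these papers have a chain of linearly many geometrically decreasing probabilities, and the estimates carry factors of $2^{o(n)}$, so they do not show how length bounds affect the answer. We take four ideas from [6]:

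1. the reduction to probabilities that are powers of $D$;
2. the greedy filling argument of Lemma 1;
3. the use of a "tail" of improbable objects that no balanced question can divide;
4. the selection of a repertoire by random sampling.

The third concerns balancing families, which must contain an exact bisection of each two-coloring of a set. Linear lower bounds for these are proved by the polynomial method [1], [9]. Our linear lower bound adapts an argument of Linial and Radhakrishnan [11], which uses the degree bound of Alon and Füredi [2].

## III. Width Notation

Given a length vector, the *width* of object $i$ is $D^{-l_i}$, and $\rho(V)$ is the total width of a set $V$. The vector is *full* if its total width is $1$. A question is *balanced* on $V$ if it divides $V$ into $D$ answer classes of equal width.

By the Kraft inequality, the objects below a depth-$t$ vertex of a tree for a full vector have total width exactly $D^{-t}$. Realizing a full vector therefore amounts to asking balanced questions until one object remains.

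**Lemma 1.** Suppose that $\omega$ is a power of $D$ and that no object of $V$ is wider than $\omega$. Then every multiple of $\omega$ in $[0,\rho(V)]$ is the width of a subset of $V$.

*Proof.* Add objects from widest to narrowest. The running total and the target are both multiples of the next width, so the target cannot be skipped. ∎

**Lemma 2.** (i) If $D^a<n\le D^b$ and $n\equiv1\pmod{D-1}$, then $q(n,a,b)$ is the least size of a repertoire realizing all full vectors in $[a,b]^n$.

(ii) For $d\ge1$, let $F(n,d)$ be the least size of a repertoire realizing every full vector of fringe at most $d$ on every subset of $\mathcal X$. Then $F(n,d)\le q^*(n,d)\le F(n+D-2,d)$.

*Proof.* A full vector is the unique minimizer of expected length for $p_i=D^{-l_i}$, so each vector in question must be realized.

Conversely, take an optimal vector on at least two objects, with longest length $m$, and write its total width as $1-xD^{-m}$. The integer $x$ is at most $D-2$. Otherwise a longest codeword could be shortened, which is permitted because $m>a$ in (i) and $d\ge1$ in (ii). In (i), $x\equiv1-n\equiv0\pmod{D-1}$, so the vector is full. In (ii), add $x$ dummy objects of length $m$, realize the resulting full vector, and restrict the questions to $\mathcal X$. ∎

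## IV. Three Lower Bounds

Assume (1), with $n$ large and $n\equiv1\pmod{D-1}$, and write $q=q(n,a,b)$. Each bound considers all rearrangements of one full vector. Expanding a leaf into $D$ leaves adds $D-1$ objects. Hence every $n'>1$ with $n'\equiv1\pmod{D-1}$ admits a full vector whose lengths lie in $\{m-1,m\}$, where $m=\lceil\log_Dn'\rceil$. Call this the *flat* vector.

**Lemma 3.** $q=\Omega(n)$.

*Proof.* In the flat vector on $n$ objects, let $j$ be a length held by at least half of them. Then $a<j<b$. Indeed, $a+1\le m\le b-1$, and the length $m-1$ occurs only if $n<D^m$, in which case $m\ge a+2$.

Choose $\lfloor n/(4D+4)\rfloor$ disjoint groups of $D+1$ objects of length $j$. In each group, change one length to $j-1$ and the rest to $j+1$. The vector stays full, and lengths $j$ and $j+1$ each occur $\Omega(n)$ times. All widths are at most $D^2/n$, so a set of width at least $1/D$ has $\Omega(n)$ objects.

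Among the sets on which a question of the repertoire answers $0$, take a minimal collection $S_1,\dots,S_k$ such that every rearrangement gives one of them width $1/D$. By minimality, some rearrangement gives this width to $S_1$ alone.

For that rearrangement, take a maximal matching between $S_1$ and its complement in which matched objects have different lengths. If unmatched objects remain on both sides, they all have the same length. In every case, then, the matching has $\Omega(n)$ pairs. Keep $r=\Omega(n)$ pairs for which exchanging the two lengths moves $\rho(S_1)$ in the same direction.

For $x\in\{0,1\}^r$, let $\rho_x$ denote width after the exchanges indicated by $x$. The polynomial

$$\prod_{h=2}^k\bigl(\rho_x(S_h)-1/D\bigr)$$

has degree less than $k$ and is nonzero at $x=0$. It vanishes on the rest of the cube, because there $\rho_x(S_1)\ne1/D$. Its multilinear form is thus a nonzero multiple of $\prod_i(1-x_i)$, and $q\ge k>r$. ∎

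**Lemma 4.** $\ln q\ge K/(2D^4)-\ln D$.

*Proof.* Let $T=D^k$ be the largest power of $D$ not exceeding $K/D$. Take the flat vector on $n'=n-T+1>n/2$ objects, with longest length $m\ge a+1$. Replace one object of length $m$ by a tail of $T$ objects of length $m+k$. This is allowed because $D^{m+k}\le nK\le D^b$.

All widths outside the tail are multiples of $D^{-m}$, so a balanced question puts the whole tail in one class. All widths are at most $2D/n$, so each class has at least $n/(2D^2)$ objects. A fixed question is therefore balanced for a random rearrangement with probability at most $D(1-1/(2D^2))^T$. Some question is always balanced, and $T>K/D^2$. ∎

The third bound uses many questions of the tree at once. Together they reveal a large set of objects with short codewords, and a small repertoire cannot describe enough such sets.

**Lemma 5.** If $K\ge4D$ and $N/K>D^2$, then $\ln(2q)\ge\frac{K}{16D}\ln\frac NK$.

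*Proof.* Here $K=D^b/n$ and $N/K=n/\max(K,D^a)$. Let $H=D^j$ be the least power of $D$ that is at least $\max(K,D^a)$. Then $n/H\ge\sqrt{N/K}$. Put $u=\lceil H/K\rceil\le2H/K$.

Start from the complete tree of depth $j$ and expand leaves below $u$ of its depth-$j$ vertices. Since $uD^{b-j}\ge n$, we can reach $n$ leaves without exceeding depth $b$. In the resulting full vector, between $H-u$ and $H$ objects have length $j$. Call them *short*. All other objects are longer.

Let $t$ be least with $D^t\ge2u$, so that $D^t<4DH/K\le H$. In any tree for any rearrangement, at most $u$ vertices of depth $j$ are internal. At least half of the vertices of depth $t$ therefore have only short objects below them, and these objects number at least $H/2$.

This set of objects is determined by the questions asked above depth $t$ and by a subset of the depth-$t$ vertices. There are thus at most $(2q)^{D^t}$ candidates for it. Under a random rearrangement, a fixed set of at least $H/2$ objects is entirely short with probability at most $(H/n)^{H/2}$. Hence $D^t\ln(2q)\ge(H/2)\ln(n/H)$, which gives the claim. ∎

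## V. A General Repertoire

We keep the assumptions of Section IV. If $K=n$, the set of all $D^n$ questions meets the upper bound in (2). So suppose that $K=D^b/n<n$, and hence $b=O(\log n)$.

A balanced question is not enough in itself, because it may leave a subproblem much harder than the original one. We avoid this by using two kinds of division. If a few short codewords can fill a branch, we separate them from the rest. Otherwise we divide the objects of every long length in nearly the same proportion.

Put $A=(200D^3)^2$ and $\gamma=1/(2D^2)$. Let $s$ be the least integer with $D^s\ge AK$, and let $g$ be the greatest integer with $D^g\le n/2$. Then

$$D^s=O(K),\qquad a\le g<b,\qquad D^{b-g}<2DK.$$

Fix a full vector in $[a,b]^n$. A *$t$-block* is a set $V$ with all lengths at least $t$ and with $\rho(V)=rD^{-t}$ for an integer $2\le r\le D$. A *cut* divides it into a set $U$ of width $D^{-t}$ and the remainder.

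The set $\mathcal X$ is a $1$-block. Successive cuts divide a $t$-block into sets of width $D^{-t}$, each of which is a single object or a $(t+1)$-block. Repeated cutting thus builds a code tree. Each object takes part in at most $D-1$ cuts for each value of $t$.

For a $t$-block $V$, let $L_j$ be the number of its objects of length $j$, and let $M_j$ be the width of its objects of length greater than $j$. For $j\ge t$, the number $I_j=D^jM_j$ is an integer. Set $J=t+s$, and call an object *near* if its length is at most $J$. There are at most $D^{s+1}$ near objects in $V$.

**Procedure for cutting a $t$-block**

*Case 1. The near objects have total width at least $D^{-t}$.* Use Lemma 1 to choose $U$ among the near objects. Then $|U|\le D^s$.

*Case 2. The near objects have total width less than $D^{-t}$.* If their total width is at least $D^{-t-1}$, choose a set $U_0$ of them with width exactly $D^{-t-1}$. Otherwise let $U_0=\emptyset$. Define

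$$m_J=D^{-t}-\rho(U_0),\qquad \theta_J=m_J/M_J.$$

Both $m_J$ and $M_J-m_J$ are at least $D^{-t-1}$, and $D^{-t}<M_J\le D^{1-t}$. Thus $\theta_J\in[2\gamma,1-2\gamma]$. For $j=J+1,\dots,b$, set

$$m_j=D^{-j}\lfloor\theta_{j-1}I_j\rfloor,\qquad \theta_j=m_j/M_j,\qquad y_j=D^j(m_{j-1}-m_j),$$

with $\theta_j=\theta_{j-1}$ if $M_j=0$. The integer $D^jm_{j-1}$ equals $\theta_{j-1}(L_j+I_j)$, so

$$y_j=\lceil\theta_{j-1}L_j\rceil\in[0,L_j].$$

Let $U$ consist of $U_0$ and any $y_j+z_j$ objects of each length $j>J$, where the integers $z_j$ satisfy

$$|z_j|\le\sqrt{L_j},\qquad \sum_jz_j=0,\qquad \sum_jz_jD^{-j}=0.\tag{3}$$

Since $m_b=0$, this set has width $D^{-t}$.

Call any cut permitted by the procedure *admissible*, and call a block *reachable* if admissible cuts lead to it from $\mathcal X$. We first show that the longest codewords keep their share of the width.

**Lemma 6.** Every reachable $t$-block satisfies

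$$M_j\le4KM_g\qquad(t+s\le j\le g).\tag{4}$$

*Proof.* At most $D^g\le n/2$ objects have length at most $g$. So in $\mathcal X$ we have $M_g\ge(n/2)D^{-b}=1/(2K)$, and (4) holds with $2K$ in place of $4K$. We use induction along a sequence of cuts and bound the growth of this coefficient.

In Case 1, for $J\le j\le g$, the part $U$ has $M_j=0$, and the other part has $M_j$ and $M_g$ unchanged. The coefficient does not grow.

In Case 2 with $J\le g$, the induction hypothesis gives $M_g\ge D^{-t}/(4K)$. Put $\eta_j=(4KD^{t-j})^{1/2}$, so that $\eta_j\le2/\sqrt A$ for $j\ge J$. For $J<i\le g$, the rounding gives $0\le\theta_{i-1}-\theta_i\le1/I_i\le D^{-i}/M_g$. Hence, for $J\le j\le g$,

$$1/I_j\le\eta_j^2,\qquad 0\le\theta_j-\theta_g\le D^{-j}/M_g\le\eta_j^2.\tag{5}$$

Let $\sigma_j$ be the fraction of $M_j$ that goes to $U$. Since $L_i\le D^{i-j}I_j$ for $i>j$,

$$|\sigma_j-\theta_j|\le\frac1{I_j}\sum_{i>j}D^{j-i}\sqrt{L_i}\le\frac3{\sqrt{I_j}}\le3\eta_j.$$

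It follows that $|\sigma_j-\sigma_g|\le7\eta_j$. Also $|\sigma_g-\theta_J|\le4\eta_J\le\gamma$, so $\sigma_g\in[\gamma,1-\gamma]$. On either side of the cut, the ratio $M_j/M_g$ is therefore multiplied by at most $1+14D^2\eta_j$.

For fixed $j$, the values of $\eta_j$ over all $t\le j-s$ sum to at most $7/\sqrt A$. With at most $D-1$ cuts for each $t$, the product of the factors is at most $\exp(98D^3/\sqrt A)<2$. ∎

Next we show that the counts $y_j$ are close to a single proportion. In Case 2, put $G=\max(g,J)$ and $\theta=\theta_G$. By (5), $\theta\in[\gamma,1-\gamma]$.

**Lemma 7.** For a reachable block in Case 2,

$$\sum_{j>J}|y_j-\theta L_j|\le E,\qquad\text{where } E=b-a+1+6DK.$$

*Proof.* Only the lengths with $L_j>0$ contribute, and there are at most $b-a+1$ of them. For $J<j\le g$, (5) gives

$$0\le y_j-\theta L_j\le1+L_jD^{1-j}/M_g.$$

By (4), the last terms sum to at most $DM_J/M_g\le4DK$.

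For $j>G$ we have $\theta_{j-1}\le\theta$, so $y_j-\theta L_j<1$. Moreover,

$$\sum_{j>G}(y_j-\theta L_j)D^{-j}=m_G-\theta M_G=0.$$

The positive terms of this sum total at most $D^{-G}$. The negative differences $y_j-\theta L_j$ therefore have total absolute value at most $D^{b-G}\le2DK$. ∎

The minimum length enters through the following lemma.

**Lemma 8.** A reachable block in Case 1 has $O(N)$ objects.

*Proof.* We must prove the bound $O(D^{b-a})$. Case 1 requires a near object, so $t\ge t_0$, where $t_0=a-s$. If $t_0\le1$, then $D^a=O(K)$, and already $n=O(D^{b-a})$.

Otherwise, consider a cut of a reachable $t$-block $V$ with $t<t_0$. There are no near objects, so $\theta_{a-1}=\theta_J=\rho(U)/\rho(V)$. By (5), this differs from $\theta$ by at most

$$\epsilon_t=(4/A)D^{t+1-t_0}.$$

By (3) and Lemma 7, $|U|$ is within $E$ of $\theta|V|$. Each side $V'$ of the cut therefore satisfies

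$$\frac{|V'|}{\rho(V')}\le(1+D\epsilon_t)\frac{|V|}{\rho(V)}+ED^t.$$

Along a sequence of such cuts, the factors have product at most $\exp(4D^2/A)<2$, and the additive terms sum to at most $ED^{t_0}$. The first $t_0$-block in the sequence thus has at most

$$2D^{1-t_0}(n+ED^{t_0})=O(nD^{s-a}+E)=O(D^{b-a})$$

objects. All later blocks are subsets of it. ∎

It remains to show that admissible cuts are plentiful. Prescribing every count exactly could cost a factor of $\sqrt{L_j}$ for each length, which is too much. The freedom in (3) recovers these factors by a pigeonhole argument of the kind used in Siegel's lemma.

**Lemma 9.** For every reachable block $V$ there is a fraction in $(0,1)$, with denominator at most $D^b$, such that choosing the objects of $V$ independently with this probability gives an admissible $U$ with probability at least

$$\exp\bigl(-O(\log n+K\log(2N/K))\bigr).$$

*Proof.* In Case 1, fix an admissible $U$, and let $x=|U|$ and $v=|V|$. Using the fraction $x/v$, we obtain $U$ with probability at least $(x/(ev))^x$. Now $x\ln(ev/x)\le x\ln(v/K)+K$, while $x=O(K)$ and $v=O(N)$.

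In Case 2, use $\theta$, which is an integer divided by $I_G\le D^b$. The near objects chosen are exactly $U_0$ with probability $\exp(-O(K))$. For each $j>J$ with $L_j>0$, put

$$\Delta_j=|y_j-\theta L_j|,\qquad r_j=\min(\lfloor\sqrt{L_j}\rfloor,\ y_j,\ L_j-y_j).$$

We use the standard bound $\binom Ly\ge(2L)^{-1/2}e^{Lh(y/L)}$, where $h$ is binary entropy in nats [5, Lemma 17.5.1]. Bounding relative entropy by $\chi^2$ distance then gives

$$\Pr[\mathrm{Bin}(L,\theta)=y]\ge(2L)^{-1/2}\exp\left(-\frac{(y-\theta L)^2}{L\theta(1-\theta)}\right).$$

If $|z|\le r_j$, then $(y_j+z-\theta L_j)^2/L_j\le2\Delta_j+2$. Consequently

$$\Pr[\mathrm{Bin}(L_j,\theta)=y_j+z]\ge\frac{\exp(-O(1+\Delta_j))}{r_j+1}.\tag{6}$$

This is immediate if $r_j=\lfloor\sqrt{L_j}\rfloor$. Otherwise $\gamma L_j-\Delta_j<\sqrt{L_j}$, so $L_j=O(1+\Delta_j)$ and the factor $L_j^{-1/2}$ is absorbed by the exponential.

Consider the integer vectors $(u_j)$ with $0\le u_j\le r_j$. The pair $(\sum u_j,\ \sum u_jD^{b-j})$ takes at most $(n+1)(D^b+1)$ values. Choose a most frequent value, and subtract one vector attaining it from all vectors attaining it. This yields at least

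$$\frac{\prod_j(r_j+1)}{(n+1)(D^b+1)}$$

solutions of (3) with $|z_j|\le r_j$. Multiply (6) over $j$ and sum over these solutions. By Lemma 7, the result is at least $\exp(-O(K+\log n))$. ∎

**Theorem 1.** Fix $D\ge2$. For all sufficiently large $n\equiv1\pmod{D-1}$ and all $a,b$ satisfying (1),

$$\log q(n,a,b)=\Theta\bigl(\log n+K\log(2N/K)\bigr).$$

*Proof.* Lemmas 3 and 4 give $\log q=\Omega(\log n+K)$. This is the required lower bound unless the hypotheses of Lemma 5 hold, and then that lemma supplies the remaining term.

For the upper bound, draw a random subset of $\mathcal X$ by first choosing uniformly one of the fewer than $n^4$ fractions allowed in Lemma 9, and then including objects independently with that probability. Its intersection with any given reachable block is admissible with probability at least

$$\epsilon=\exp\bigl(-O(\log n+K\log(2N/K))\bigr).$$

There are at most $(2b+2)^n$ pairs consisting of a length vector and a block. By the union bound, some family of $O(\epsilon^{-1}n\log(2b+2))$ subsets provides an admissible cut for every reachable block of every full vector.

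For each sequence $S_0,\dots,S_{D-2}$ from this family, form the question whose answer is the index of the first set containing the object, or $D-1$ if there is none. These questions perform all the cuts at a vertex at once, so they realize every full vector. The logarithm of their number is at most $D-1$ times that of the family, and Lemma 2 completes the proof. ∎

## VI. Limited Fringe

A bound on fringe is inherited by subtrees, so here any balanced question will do. This lets us find the leading constant.

**Theorem 2.** Fix $D\ge2$. For $n\ge2$ and $d\ge1$,

$$\ln q^*(n,d)=D^d\ln\beta_D+O\bigl(\log n+d^2+D^{2d}/n\bigr).$$

*Proof.* For the lower bound, we may assume $D^{d+1}\le n/2$, since otherwise the error term absorbs the main term. Let $m$ be greatest with $D^m\le n/2$, and let $u$ attain the maximum defining $\beta_D$. Take $D^m-u$ objects of length $m$ and a tail of $uD^d$ objects of length $m+d$. This is a full vector on a subset of $\mathcal X$. Rearrange it at random within that subset.

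A balanced question gives each class a portion of the tail whose width is a multiple of $D^{-m}$. The tail therefore meets at most $u$ classes. Every class has at least $D^{m-1}$ objects of the subset, so any $u$ classes have at most $uD^{m-1}+uD^d$. A fixed question is thus balanced with probability at most

$$\binom Du\left(\frac uD\bigl(1+D^{d+1-m}\bigr)\right)^{uD^d}.\tag{7}$$

Since $D^m>n/(2D)$, Lemma 2 gives the lower bound.

For the upper bound, take a full vector of fringe at most $d$ on between $2$ and $n+D-2$ objects. We claim that a uniformly random question is balanced with probability at least

$$\beta_D^{-D^d}\exp(-O(d^2+\log n)).\tag{8}$$

We first construct one balanced partition by dealing the objects into $D$ classes, widest first. At each step, let $\omega$ be the largest remaining width, and let $C$ be the set of classes of least current width. If at least $|C|$ objects of width $\omega$ remain, give one to each class of $C$. Call this a *round*, which is *complete* if $|C|=D$ and *partial* otherwise. If fewer remain, give these *leftovers* to distinct classes of $C$. A receiving class has width below $1/D$, and both quantities are multiples of $\omega$. So no class ever exceeds $1/D$, and the final partition is balanced.

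There are at most $D^d$ partial rounds. To see this, consider a maximal period during which the class widths are unequal. It begins with leftovers of some length $i$, which open a gap of $D^{-i}$, and ends with objects of some length $i'>i$. During the period the largest class width is constant, and each round raises the smallest by at least $D^{-i'}$. The period thus has at most $D^{i'-i}$ rounds. The next period begins at length at least $i'$, so the positive integers $i'-i$ sum to at most $d$. The bound follows from $D^x+D^y\le D^{x+y}$ for $x,y\ge1$.

A random question is balanced if the following three independent events occur.

1. *Every leftover receives the class it was dealt.* There are at most $D(d+1)$ leftovers, so this has probability $\exp(-O(d))$.

2. *Every batch is divided equally among its classes.* A *batch* consists of the partial rounds with the same length and the same set $C$. For a given length, $C$ only grows from round to round, so there are $O(d)$ batches. Consider a batch of $k\le D^d$ rounds with $|C|=u$. Equal counts are the most likely outcome of the relevant multinomial distribution, so the batch succeeds with probability at least $(u/D)^{ku}(ku+1)^{-u}\ge\beta_D^{-k}\exp(-O(d))$. All batches succeed with probability at least $\beta_D^{-D^d}\exp(-O(d^2))$.

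3. *The objects of complete rounds contribute equal width to all classes.* These objects form $D$ sets with identical lists of lengths. Each set contributes a random vector of $D$ class widths. These vectors are independent, and their common distribution $P$ is invariant under cyclic shifts and has at most $R=((n+D)D^d+1)^D$ values. The event occurs if they are the $D$ successive cyclic shifts of one vector. This has probability $\sum_xP(x)^D\ge R^{1-D}$.

This proves (8). A full vector on a subset is determined by the subset and the differences of its lengths from their minimum. There are thus at most $(d+2)^{n+D}$ vectors to serve. Random sampling gives a repertoire with a balanced question for each, of size $O(n\log(d+2))$ times the reciprocal of (8). After rescaling, each answer class again carries a full vector of fringe at most $d$. The repertoire therefore realizes all these vectors, and Lemma 2 applies. ∎

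For $D=2,3,4$ we have $\beta_D=D$, attained by a tail that must stay in one class. For $D\ge5$, a tail confined to several classes is harder. For example, $\beta_5=25/4$.

The bound (7) also applies to the toy of Section I. With $D=4$, $m=20$, $d=5$, and $u=1$, it gives

$$q(4^{20}+1023,\ 20,\ 25)>4^{1022}>10^{615}.$$

## VII. A Smaller Repertoire for Narrow Binary Bounds

Now let $D=2$ and fix $d\ge1$. Number the objects $0,\dots,n-1$, and regard questions as subsets. For a full vector of fringe at most $d$, rescale the widths so that they are powers of two between $1$ and $W=2^d$.

An initial run of objects comes within $W$ of half the width. The difficulty is to correct its residue modulo $W$ without naming individual objects, each of which would cost a factor of $n$. We instead make the corrections with a few intervals from a short list.

For $B$ a power of two, a *$B$-cell* is an interval $[iB,(i+1)B)$ of integers, and $i$ is its *index*. Let $B(V)$ be the length of the longest cell contained in $V$. A *break* of a set is a pair of consecutive integers of which exactly one belongs to the set. Put

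$$\lambda=2^{\lceil\sqrt{\log_2n}\rceil},\qquad C=4W^3,\qquad B_0=8CW.$$

We use a familiar hashing fact [8]. Any $x$ distinct integers in $[0,n)$ remain distinct modulo one of the first $x^2\lceil\log_2n\rceil+1$ primes, because the product of their differences has fewer prime factors than that. If $x$ is polylogarithmic in $n$, so are these primes.

**Lemma 10.** Let $X=O(\log^2n)$. There is an explicit family of $n2^{O(\sqrt{\log n})}$ sets, independent of the widths, with the following property. Suppose that $V$ has width $2\tau$, a power of two, that $B=B(V)\ge B_0$, and that $V$ meets at most $2X$ of the $B$-cells. Then some $Q$ in the family has $\rho(Q\cap V)=\tau$. Moreover, $Q$ has $O(\sqrt{\log n})$ breaks inside the $B$-cells meeting $V$, with a constant independent of $X$.

*Proof.* Let $Z\subseteq V$ be a $B$-cell, and let $k$ be greatest with $B_0\lambda^k\le B$. Then $k\le\sqrt{\log_2n}$. Starting at the left end of $Z$, mark off $C\lambda$ consecutive intervals of length $\lambda^j$ for each $j=k-1,\dots,0$. These are the *pieces of level $j$*. Then mark off a *reserve* of $C$ objects. The marked region $Y$ has at most $2C\lambda^k$ objects.

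The pieces of level $k$ are the nonempty intersections of $V\setminus Y$ with $\lambda^k$-cells. Choose a polylogarithmic prime $\pi$ that distinguishes the indices of the $B$-cells meeting $V$. Label every $\lambda^k$-cell by the index modulo $\pi$ of its $B$-cell, followed by its position in that cell. There are at most $\pi B_0\lambda$ labels, and distinct pieces of level $k$ have distinct labels.

List the pieces from level $k$ down to level $0$, using lexicographic order of labels at level $k$ and left-to-right order at the other levels. The *residue* of a piece is its width modulo $W$. For each residue, call the last $W$ pieces having it *special*, or all of them if there are fewer. The other pieces are *ordinary*. At most $W^2$ pieces are special.

Go through the list, letting $\delta$ denote $\tau$ minus the width taken so far:

- Take an ordinary piece of level $j$ exactly when $\delta>2W^3\lambda^j$.
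- Take a special piece exactly when the number of pieces already taken with its residue is not a multiple of $W$.

We check three properties of the final value of $\delta$.

*It is a multiple of $W$.* If a residue has an ordinary piece, then $W$ special pieces follow all its ordinary ones. Otherwise none of its pieces is taken. In both cases the number taken is a multiple of $W$. Also $W$ divides $\tau$, since $\tau\ge B/2\ge W$.

*It is nonnegative.* If no ordinary piece is taken, nothing is taken. Otherwise let the last ordinary piece taken have level $j$. Just afterward, $\delta>W^3\lambda^j$, and the later special pieces have total width at most $W^2\cdot W\lambda^j$.

*It is at most $2W^3$.* We show that $\delta\le2W^3\lambda^j$ after each level $j$. At the first level where this failed, every ordinary piece would have been taken. At level $k$, those pieces have total width at least

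$$2\tau-2CW\lambda^k-W^3\lambda^k\ge\tau,$$

because $\tau\ge4CW\lambda^k$. At a level $j<k$, they have total width at least $(C\lambda-W^2)\lambda^j\ge2W^3\lambda^{j+1}$. In either case we would have $\delta\le0$, a contradiction.

By Lemma 1, a subset of the reserve now brings the width to exactly $\tau$.

Since $\delta$ never increases, the pieces taken at each level form an initial run, apart from special pieces. Outside $Y$, define $Q$ by taking all cells with the selected labels. Then $Q$ is described by the following data, and our family consists of all sets so described:

- $B$, $\pi$, and a subset of the reserve, with polylogarithmically many choices;
- $Z$, with at most $n/B$ choices;
- an initial run at each level below $k$, with at most $(C\lambda+1)^k\le(2C)^kB$ choices;
- an initial run of labels and at most $W^2$ exceptional labels or pieces, with $(\lambda\log n)^{O(1)}$ choices.

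The total is $n2^{O(\sqrt{\log n})}$. The $B$-cells meeting $V$ have distinct indices modulo $\pi$, so the description gives $O(k+1)$ breaks inside them. ∎

**Theorem 3.** Let $D=2$ and fix $d\ge1$. An explicit repertoire of $n2^{O(\sqrt{\log n})}$ questions realizes every full vector of fringe at most $d$ on all $n$ objects. In particular, if $b-a\le d$ and (1) holds, then

$$\Omega(n)\le q(n,a,b)\le n2^{O(\sqrt{\log n})}.$$

*Proof.* The tree has depth at most $\log_2n+d$. Choose $X=O(\log^{3/2}n)$ to be at least one more than this depth times the bound on breaks in Lemma 10. Starting with all objects, use that lemma to halve the current set $V$ as long as $B(V)\ge B_0$. We must check that every set reached meets at most $2X$ cells of length $B(V)$.

The initial set meets at most two such cells and has at most one break inside them. Let $V'$ be a child of $V$. The value of $B$ never increases along a branch, and the boundary of a cell is also a boundary of shorter cells. So each break of $V'$ inside a $B(V)$-cell comes from the initial set or is one of the breaks counted by Lemma 10 at an ancestor. There are at most $X$ of these.

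If $B(V')=B(V)$, the bound on cells is inherited. Otherwise, every cell of length $2B(V')$ that meets $V'$ is not contained in $V'$, and so contains one of these breaks. Hence $V'$ meets at most $2X$ cells of length $B(V')$.

When $B(V)<B_0$, we have $|V|\le2XB_0$. It remains to halve sets of at most this size. Order such a set by residues modulo a polylogarithmic prime that distinguishes its objects. Let $P$ be the shortest initial run with at least half the width, so that its excess is less than $W$. Sets of exactly half the width exist by Lemma 1. Choose one, $Q$, minimizing $|P\triangle Q|$.

If both $P\setminus Q$ and $Q\setminus P$ had width at least $W$, Lemma 1 would let us exchange subsets of width $W$ and bring $Q$ closer to $P$. So one of them has width less than $W$ and the other has width less than $2W$. Thus $Q$ is an initial run of residues with fewer than $3W$ exceptions. There are only polylogarithmically many such questions, and we add them all. (Intervals with few exceptions also underlie the approximately optimal repertoires of [6].)

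The bounds on $q$ now follow from Lemmas 2 and 3. ∎

By the proof of Lemma 2, the same repertoire is optimal for binary coding with fringe at most $d$ whenever all $n$ probabilities are positive.

## VIII. Extensions

Theorem 1 determines $\log q$ only up to a constant factor, and the repertoires of Theorems 1 and 2 come from random sampling. Sharp constants for general length bounds and explicit constructions of the same size remain open.

For narrow binary bounds, we do not know whether the factor $2^{O(\sqrt{\log n})}$ can be removed. The construction uses long intervals of possible objects, so it does not apply when probabilities may vanish. We therefore do not know whether $q^*(n,d)=n^{1+o(1)}$ for binary codes with $d$ fixed. The exact exponent of $n$ for fixed $b-a$ and $D\ge3$ is also open.
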